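# How Many Parameters Does Incremental Coinduction Need? Weak Bisimulation up to Hiding

Claude

*Autonomous unpublished manuscript*

## Abstract

The interfaces `gpaco` and `euttG` let a user build a coinductive proof step by step, while two or four parameters record which hypotheses have become usable. Each was designed by hand for one collection of guards and up-to techniques. We ask which collections admit such an interface at all, and how many parameters it takes.

We consider interfaces whose rules update parameters by unions, and collections whose valid infinite branches form a prefix-independent ω-regular language. A sound interface that accepts every valid cycle without unrolling exists exactly when the complement of this language is positional. If unrolling is allowed, it is decidable whether some sound interface accepts every valid finite cyclic proof. When one does, finitely many parameters suffice.

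For streams, up-to hiding is inconsistent with the rules of `euttG`. When hiding is combined with rewriting by weak bisimilarity, a consistent interface accepting all valid finite proofs exists exactly when the hidden sets are nested. A chain of $d$ sets, counting the empty set, needs exactly $2d+2$ parameters without unrolling and $d+2$ with it. If every subset of $m$ events may be hidden, $\Theta(2^m)$ separate judgement forms are necessary and sufficient.

## 1 Introduction

Parameterized coinduction [9] lets the author of a proof add coinduction hypotheses as the need arises. Zakowski, He, Hur and Zdancewic [19] refined it in two stages. Their `gpaco` keeps two parameters, for guarded and for released hypotheses. Their `euttG`, a theory of weak bisimilarity, keeps four, because rewriting by weak bisimilarity cancels a silent guard but not a visible one.

They argue informally that two parameters are enough for `gpaco`. They also show that `euttG` cannot be closed under the companion [15], the greatest compatible up-to technique. This leaves a library designer without guidance. Given one more technique, can the parameters be rearranged to accommodate it, or must some correct proofs be given up?

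We regard an interface as an automaton whose states are its parameters. It is *complete* if it can replay every valid finite cyclic proof, possibly after unrolling. It is *direct* if it never needs to unroll. These notions concern proofs, since plain coinduction already reaches every true statement. We make two contributions.

- **A general theory**, for prefix-independent ω-regular validity conditions. We characterize the sound interfaces (Theorem 3.5). A sound direct interface exists exactly when the player who tries to refute a proof has positional strategies, and it then replays infinite proofs too (Theorem 3.8). The existence of a sound complete interface is decidable, and never requires infinitely many parameters (Theorem 3.9).

- **An exact analysis of `euttG` extended with hiding.** No number of parameters gives a consistent and complete interface for plain hiding. Hiding up to weak bisimilarity has one exactly when the hidden sets are nested, and we find the optimal numbers of parameters (Theorem 5.1). For `euttG` itself they are four without unrolling and three with it. Hiding arbitrary subsets of $m$ events takes between $2^{m-1}$ and $2^{m+2}$ judgement forms (Theorem 5.2).

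Section 2 recalls `euttG` and shows how hiding breaks it. Section 3 develops the general theory. Sections 4 and 5 apply it to streams, and Section 6 discusses related work. The proofs are classical and have not been mechanized.

## 2 Background: `euttG` and a Motivating Example

### 2.1 Notations

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty word. A *condition* is an ω-regular set $W\subseteq\Sigma^\omega$ that is prefix-independent: $aw\in W$ iff $w\in W$. Put
$$\mathrm{Per}(W)=\{u\in\Sigma^+\mid u^\omega\in W\}.$$
This language is closed under conjugation, $xy\mapsto yx$.

We use two standard facts [13]. First, $W$ is recognized by a deterministic automaton with priorities on its transitions, which accepts when the greatest priority seen infinitely often is even. Second, one can compute a morphism $h$ from $\Sigma^*$ to a finite monoid such that, for nonempty words $u_i$, membership of $u_0u_1\cdots$ in $W$ depends only on the values $h(u_i)$. We may assume that only $\lambda$ has value $1$. In particular, $\mathrm{Per}(W)$ is regular.

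**Lemma 2.1.** If $M\subseteq\mathrm{Per}(W)$ is closed under concatenation, then $\Sigma^*M^\omega\subseteq W$.

*Proof.* By Ramsey's theorem, a tail of any such word can be regrouped as $u_0u_1\cdots$ with $u_i\in M$ and all $h(u_i)$ equal. This tail is in $W$ because $u_0^\omega$ is. ∎

### 2.2 Streams and the `euttG` Rules

A stream is a sequence of events $e\in\mathbb N$ and silent steps $\tau$, either infinite or ended by $\epsilon$. Its *trace* is obtained by deleting the $\tau$'s, and appending a divergence mark if the stream ends in $\tau^\omega$. Weak bisimilarity $s\approx t$ is equality of traces.

The relation $s\gtrsim s'$ of [19] only allows $\tau$'s to be dropped from $s$. It implies that $s\approx s'$ and that the $i$-th non-$\tau$ symbol occurs no later in $s'$ than in $s$. The closures of [19] are

$$\begin{aligned}
\mathcal D(R)&=\{(s,t)\mid s\gtrsim s',\ t\gtrsim t',\ (s',t')\in R\},\\
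\mathcal U(R)&=\{(s,t)\mid s\approx s',\ t\approx t',\ (s',t')\in R\},\\
\mathcal C(R)&=\{(h_1\mathbin{+\!\!+}s,\ h_2\mathbin{+\!\!+}t)\mid h_1\approx h_2,\ (s,t)\in R\}.
\end{aligned}$$

The relation `euttG` has parameters $(r_\beta,r_\tau,g_\beta,g_\tau)$, initially empty. The rule Acc adds the current goals to $g_\beta$ and $g_\tau$. The rule Base closes any goal in $r_\beta\cup r_\tau$. The other rules that have premises update the parameters as follows [19, Fig. 7].

| Technique | Parameters of the premise |
|---|---|
| match two $\tau$'s | $(r_\beta,g_\tau,g_\beta,g_\tau)$ |
| match two equal events | $(g_\beta,g_\beta,g_\beta,g_\beta)$ |
| $\mathcal U$ | $(r_\beta,r_\beta,g_\beta,r_\beta)$ |
| $\mathcal D$, $\mathcal C$ | unchanged |

### 2.3 Example: Hiding Breaks `euttG`

Let $s\backslash A$ be $s$ with every event in $A$ replaced by $\tau$. This is what a handler that ignores those events does. Put
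$$\mathcal H_A(R)=\{(s\backslash A,\ t\backslash A)\mid (s,t)\in R\}.$$
This closure is compatible with the functor defining $\approx$. A matched pair of events either survives or becomes a matched pair of $\tau$'s, and the other cases are unaffected.

Suppose that $\mathcal H_{\{0\}}$ could be used like $\mathcal C$, leaving the parameters unchanged. Let $X=\{(1\epsilon,2\epsilon)\}$.

| After | Goal | Parameters |
|---|---|---|
| Acc | $(1\epsilon,2\epsilon)$ | $(\emptyset,\emptyset,X,X)$ |
| $\mathcal U$ | $(\tau1\epsilon,\tau2\epsilon)$ | $(\emptyset,\emptyset,X,\emptyset)$ |
| $\mathcal H_{\{0\}}$ | $(01\epsilon,02\epsilon)$ | $(\emptyset,\emptyset,X,\emptyset)$ |
| match $0$ | $(1\epsilon,2\epsilon)$ | $(X,X,X,X)$ |

Base now proves $1\epsilon\approx2\epsilon$.

These are the pairs that [19, §5.4] uses against the companion, where the fault is attributed to non-structural pairs that the companion adds. The derivation shows that an ordinary congruence is enough to cause it. One might hope to repair the rule by adding parameters. We will see that any such repair loses valid proofs.

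## 3 Interfaces for Incremental Coinduction

### 3.1 Proof Graphs and Interfaces

Fix a condition $W$, and call the letters of $\Sigma$ *techniques*. A *system* is a set $X$ of goals with a monotone map $f_a$ on $\mathcal P(X)$ for each technique $a$. Write $f_{a_1\cdots a_n}=f_{a_1}\circ\dots\circ f_{a_n}$.

**Definition 3.1 (Proof graph).** A proof graph is a directed graph whose vertices $v$ carry a technique $\ell(v)$ and a goal $\gamma(v)$, such that $\gamma(v)\in f_{\ell(v)}(\gamma(\mathrm{succ}\,v))$. It is *valid* if every infinite path spells a word of $W$.

Every $\Sigma$-labelled graph is a proof graph in its *generic system*. There the goals are the vertices, and $f_a(Y)=\{v\mid\ell(v)=a,\ \mathrm{succ}\,v\subseteq Y\}$. In this system, any proof graph containing the goal $v$ can follow every path from $v$, with the same labels.

**Definition 3.2 (Interface).** An interface is a nondeterministic automaton over $\Sigma$, possibly infinite, with states $P$, initial states $I$ and final states $F$. Its states are called *parameters*.

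For $\kappa:P\to\mathcal P(X)$, let $\kappa\oplus Y$ be the result of adding $Y$ to each parameter in $I$. Let $(\kappa\cdot a)(p')=\bigcup\{\kappa(p)\mid p\xrightarrow{a}p'\}$. Judgements are defined inductively by

$$\frac{p\in F\quad x\in\kappa(p)}{\kappa\vdash x}\ \text{Base}\qquad
\frac{x\in Y\quad \kappa\oplus Y\vdash Y}{\kappa\vdash x}\ \text{Acc}\qquad
\frac{x\in f_a(Y)\quad \kappa\cdot a\vdash Y}{\kappa\vdash x}\ \text{Step}_a$$

Here $\kappa\vdash Y$ stands for one premise per element of $Y$. The interface *proves* $x$ if $\emptyset\vdash x$.

The rule sets of `gpaco` and `euttG` have this form. Judgements are monotone in $\kappa$.

Let $L$ be the language of the automaton. In a derivation from $\emptyset$, Base applies to $x$ exactly when $x$ was accumulated earlier on the branch and the techniques used since then spell a word of $L$. Provability therefore depends only on $L$, and grows with $L$. For `euttG`, $L$ consists of the words that contain a visible step, or contain a $\tau$ step and no $\mathcal U$.

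An interface is:

- *sound* if, in every system, each goal it proves occurs in a valid proof graph;
- *complete* if, in every system, it proves each goal of each finite valid proof graph;
- *fully complete* if it does so for infinite valid proof graphs as well;
- *direct* if $\mathrm{Per}(W)\subseteq L$.

With a direct interface, a valid tree with back edges can be copied as it stands, using Acc at the target of each back edge and Base at its source. No step is repeated. Avoiding repeated steps was the original motivation for `gpaco`.

### 3.2 Soundness

Nested uses of Acc insert cycles into one another. Let $\langle L\rangle$ be the least language such that
$$a_1\cdots a_n\in L,\quad z_0,\dots,z_n\in\langle L\rangle^*\quad\Longrightarrow\quad z_0a_1z_1\cdots a_nz_n\in\langle L\rangle .$$
It contains $L$. It is closed under concatenation, since a word can be prefixed to $z_0$.

**Lemma 3.3 (Loop).** If $u\in\langle L\rangle$ and $Y\subseteq f_u(Y)$, then the interface proves every goal in $Y$.

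*Proof.* Call a word $z$ *free* if $\kappa\vdash Y$ implies $\kappa\vdash f_z(Y)$, for all $\kappa$ and $Y$. Free words form a monoid. We show by induction that every $u\in\langle L\rangle$ is free and satisfies
$$\kappa\oplus Z\vdash f_u(Z)\quad\text{for all }\kappa,Z.\tag{1}$$

Let $u=z_0a_1\cdots a_nz_n$ as above. Base gives $(\kappa\oplus Z)\cdot a_1\cdots a_n\vdash Z$. Applying freeness of $z_n$, then Step$_{a_n}$, then freeness of $z_{n-1}$, and so on, gives (1).

Now suppose $\kappa\vdash Y$, and put $Z=Y\cup f_u(Y)$. Monotonicity and (1) give $\kappa\oplus Z\vdash Z$. Acc gives $\kappa\vdash Z$, so $u$ is free.

The lemma follows from (1) with $Z=Y$, and Acc. ∎

In a derivation from $\emptyset$, choose for each Base leaf an Acc ancestor that justifies it, and call this its *anchor*. A *walk* moves from a node to any premise, or from a Base leaf to its anchor. Its label lists the techniques of the Step nodes it leaves. A *loop at $N$* is a nontrivial walk from $N$ to $N$ inside the subtree of $N$.

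**Lemma 3.4 (Walks).**

(a) The label of a loop is in $\langle L\rangle$.

(b) Every infinite walk has a tail consisting of loops at a single node.

*Proof.* A subtree can be entered only at its root, from the parent of that root.

(a) Use induction on length. By closure under concatenation, we may assume that the loop returns to $N$ only at its end, from a leaf anchored at $N$. Let $N=N_0,\dots,N_r$ be the branch to that leaf.

After its last departure from $N_i$, the walk enters the subtree of $N_{i+1}$ and stays there until the final move. It therefore consists of the edges of the branch, separated by shorter loops. The branch spells a word of $L$, so the label is in $\langle L\rangle$.

(b) The derivation is well-founded. So there is a node $N$ such that the walk eventually stays in the subtree of $N$, while this fails for each premise of $N$. The walk must then visit $N$ infinitely often. ∎

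**Theorem 3.5 (Soundness).** An interface is sound iff $\langle L\rangle\subseteq\mathrm{Per}(W)$.

*Proof.* Assume the inclusion. By Lemmas 3.4 and 2.1, every infinite walk has an infinite label, which lies in $W$.

Starting at any node with goal $x$, move from Base leaves to their anchors, and from Acc nodes to their premise for $x$. This reaches a Step node with goal $x$, since otherwise there would be an infinite walk with empty label. Take the Step nodes as vertices, and join each to the Step nodes reached in this way from its premises. We call this the *extracted graph*. It is a proof graph, and it is valid because its paths are walks.

Conversely, let the interface be sound and $u\in\langle L\rangle$. If $u=\lambda$, Lemma 3.3 proves every goal, even when all $f_a$ are constantly empty. This contradicts soundness. Otherwise, Lemma 3.3 proves the first vertex of the cycle spelling $u$, in its generic system. Any proof graph for that goal has a path spelling $u^\omega$, so $u\in\mathrm{Per}(W)$. ∎

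### 3.3 Completeness

**Lemma 3.6 (Cycles).** Let the interface be sound. If it is complete, then

> (†) every $u\in\mathrm{Per}(W)$ has a conjugate with a positive power in $\langle L\rangle$.

The converse holds when $L$ is regular and $L=\langle L\rangle$.

*Proof.* Take a derivation for the cycle spelling $u$, in its generic system. The extracted graph has a path spelling $u^\omega$. By Lemma 3.4, $u^\omega\in\Sigma^*\langle L\rangle^\omega$. Two cut points of this factorization are congruent modulo $|u|$, and the factor between them is the required word. The converse is proved in Appendix A. ∎

An infinite proof need never repeat a goal, so Acc must be applied to whole sets. The next lemma says which sets to use.

**Lemma 3.7 (Infinite proofs).** Let $\mathcal A$ be a deterministic parity automaton for $W$, with all states reachable. Suppose that $L$ contains the label of every closed path of $\mathcal A$ whose first transition has a priority that is even and greatest on the path. Then the interface is fully complete.

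*Proof.* Replace a valid proof graph by its product with $\mathcal A$. Each vertex $v$ now has a state, and a priority $\pi(v)$, that of the transition reading $\ell(v)$. Every infinite path satisfies the parity condition, by prefix-independence.

For odd $c$, write $v\succ_c v'$ if there is a nonempty path from $v$ to $v'$ whose greatest priority, ignoring its last vertex, is $c$. This relation has no infinite descending chain. Let $\rho_c$ be its ordinal rank. Along an edge $v\to v'$, the rank $\rho_c$ does not increase if $\pi(v)<c$, and it decreases if $\pi(v)=c$.

For $\pi(v)$ even, let $[v]$ be the set of vertices that agree with $v$ in state, in priority, and in $\rho_c$ for every odd $c>\pi(v)$.

To derive $\gamma(v)$, use Base if possible. Otherwise choose a vertex $v'$ as follows.

- If $\pi(v)$ is odd, put $v'=v$.
- If $\pi(v)$ is even, use Acc with $\gamma([v])$. For each premise, choose $v'\in[v]$ carrying that goal.

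Then use Step$_{\ell(v')}$ and continue with the successors of $v'$.

Suppose this produces an infinite branch $v_0,v_0',v_1,v_1',\dots$. Its states follow a run of $\mathcal A$ on $\ell(v_0')\ell(v_1')\cdots$. Let $c$ be the greatest priority occurring infinitely often, and discard a prefix so that no greater one occurs.

For odd $c'\ge c$, passing from $v_i$ to $v_i'$ preserves $\rho_{c'}$, so $\rho_{c'}$ never increases. If $c$ were odd, $\rho_c$ would decrease infinitely often. Hence $c$ is even, and all $\rho_{c'}$ with $c'>c$ are eventually constant.

Choose later positions $i<j$ with priority $c$ and the same state. Then $v_j\in[v_i]$, and the word read between them is in $L$ by hypothesis. So Base applied at $j$, a contradiction. The derivation is therefore well-founded. ∎

### 3.4 Which Conditions Have an Interface

An objective is *positional* if, in every game on an edge-labelled graph, the player who has that objective can win without memory wherever they can win at all. We use the following result [12, Prop. 13], which builds on [4]. A prefix-independent ω-regular objective $K$ is positional iff $(uv)^\omega\in K$ implies $u^\omega\in K$ or $v^\omega\in K$.

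**Theorem 3.8 (Direct interfaces).** For a condition $W$, the following are equivalent.

1. There is a sound direct interface.
2. $\mathrm{Per}(W)$ is closed under concatenation.
3. $\Sigma^\omega\setminus W$ is positional.

In that case, the sound direct interfaces are exactly the automata for $\mathrm{Per}(W)$, and they are all fully complete. The least number of parameters is thus the size of a smallest nondeterministic automaton for $\mathrm{Per}(W)$.

*Proof.* The cited result gives $2\Leftrightarrow3$. A sound direct interface satisfies $\mathrm{Per}(W)\subseteq L\subseteq\langle L\rangle\subseteq\mathrm{Per}(W)$. So these languages are equal, which gives 2.

Assume 2. If $xy$ and $z$ are in $\mathrm{Per}(W)$, then so are $yx$, $yxz$ and its conjugate $xzy$. Hence $\langle\mathrm{Per}(W)\rangle=\mathrm{Per}(W)$. Any automaton for this language is sound by Theorem 3.5 and fully complete by Lemma 3.7. ∎

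Unrolling makes more conditions accessible. Let $W\subseteq\{a,b\}^\omega$ require infinitely many factors $aa$ or $bb$. Then $a,b\in\mathrm{Per}(W)$ but $ab\notin\mathrm{Per}(W)$, so no sound interface is direct. However, the language of words containing $aa$ or $bb$ gives a sound complete interface, by Theorem 3.5 and Lemma 3.6.

**Theorem 3.9 (Finitely many parameters).** From a condition $W$ one can compute finitely many finite sound interfaces such that the language of every sound interface is contained in one of theirs. Consequently, if some sound interface is complete, then a finite one is. Whether this happens is decidable.

*Proof.* Let $T\subseteq h(\mathrm{Per}(W))$ be closed under products, and put $T^1=T\cup\{1\}$. Define
$$\psi(a_1\cdots a_n)=T^1h(a_1)T^1\cdots h(a_n)T^1,\qquad L_T=\{u\in\Sigma^+\mid\psi(u)\subseteq T\}.$$

Since $T^1T^1=T^1$, the map $\psi$ is a morphism into a finite semigroup. So $L_T$ is effectively regular. Inserting words of $L_T$ into $u$ can only shrink $\psi(u)$, so $\langle L_T\rangle=L_T$. Since $h(u)\in\psi(u)$, we have $L_T\subseteq\mathrm{Per}(W)$. Thus $L_T$ is sound.

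Given any sound $L$, take $T=h(\langle L\rangle)$. For $u\in L$, every element of $\psi(u)$ is the value of a word of $\langle L\rangle$. Hence $L\subseteq L_T$.

It remains to decide (†) for each $L_T$. Let $g$ be a morphism to a finite monoid that refines $h$ and recognizes $L_T$. Whether (†) holds at $u$ depends only on the set $\{(g(x),g(y))\mid u=xy\}$. The set for $ua$ is determined by $a$ and the set for $u$. So the finitely many sets that occur can be enumerated. ∎

## 4 Weak Bisimulation of Streams up to Hiding

### 4.1 A Family of Techniques

Fix $m\ge1$. The events in $E=\{0,\dots,m-1\}$ may be hidden. Goals are pairs of streams, and the alphabet $\Sigma_m$ has the following techniques.

| Letter | Image of $R$ |
|---|---|
| $\tau$ | ${\approx}\cup\{(\tau s,\tau t)\mid(s,t)\in R\}$ |
| $\beta_e$, for $e\in E$ | $\{(es,et)\mid(s,t)\in R\}$ |
| $\beta_m$ | $\{(es,et)\mid e\ge m,\ (s,t)\in R\}$ |
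| $D$, $C$ | $\mathcal D(R)$, $\mathcal C(R)$ |
| $H_A$, for $A\subseteq E$ | $\mathcal H_A(R)$ |
| $U_A$, for $A\subseteq E$ | $\mathcal U(\mathcal H_A(R))$ |

The constant $\approx$ in the first row supplies the rules Ret and Final of [19]. Note that $U_\emptyset$ is $\mathcal U$. An interface is *consistent* if, in this system, it proves only weakly bisimilar pairs.

### 4.2 The Valid Branches

Let $J=\{0,\dots,m,*\}$. Each index in $J$ has *guards* and *spoilers*.

- For $e\le m$, the guard is $\beta_e$. The spoilers are the $H_A$ and $U_A$ with $e\in A$.
- For $*$, the guards are $\tau$ and all the $\beta_e$. The spoilers are all the $U_A$.

Let $W_m$ be the set of words that, for some index, contain infinitely many guards and finitely many spoilers. This condition is forced by the semantics.

**Lemma 4.1.**

(a) Every goal of a $W_m$-valid proof graph is in $\approx$.

(b) If $u\in\Sigma_m^*\setminus\mathrm{Per}(W_m)$, then $x\in f_u(\{x\})$ for some pair $x\notin{\approx}$.

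*Proof.* (a) Call a pair *false* if it is not in $\approx$. Each technique preserves $\approx$ and derives each false conclusion from a single premise. A false goal therefore starts an infinite path of false goals, each obtained from the next.

For a false pair $(s,t)$, let $\sigma$ be the longest common prefix of the two traces. It is a finite word of events. For $e<m$, let $\rho_e$ count the occurrences of $e$ in $\sigma$. Let $\rho_m$ count the events $\ge m$ in $\sigma$.

Let $\mathrm{pos}(s)$ be the position of the $(|\sigma|+1)$-th non-$\tau$ symbol of $s$, or $\infty$ if there is none. Put $\rho_*=\min(\mathrm{pos}(s),\mathrm{pos}(t))$. This is finite, because the traces differ.

Compare a false conclusion $(s,t)$ with its premise $(s',t')$, whose common prefix is $\sigma'$. What we say of $s$ also holds of $t$.

- For $\tau$, we have $\sigma'=\sigma$. For $\beta_e$, the word $\sigma'$ is $\sigma$ without its first event. In both cases $\rho_*$ drops by one.
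- For $D$, we have $\sigma'=\sigma$ and $\mathrm{pos}(s')\le\mathrm{pos}(s)$.
- For $C$, both prefixes terminate, since otherwise $s\approx t$. So $\sigma'$ is a suffix of $\sigma$, and $\mathrm{pos}(s')\le\mathrm{pos}(s)$.
- For $H_A$ and $U_A$, deleting $A$ from $\sigma'$ gives a prefix of $\sigma$. So $\rho_e$ does not increase for $e\notin A$. For $H_A$, it also follows that $s$ has at most $|\sigma|$ non-$\tau$ symbols before position $\mathrm{pos}(s')$. Hence $\mathrm{pos}(s')\le\mathrm{pos}(s)$.

Thus each $\rho_i\in\mathbb N$ decreases at the guards of $i$, and can increase only at its spoilers. The path is therefore not in $W_m$.

(b) For a finite word $w$ over $E\cup\{\tau\}$, let $x_w$ be the false pair $(w\,m\,\epsilon,\ w\,\epsilon)$. The letter $\beta_m$ does not occur in $u$, because the index $m$ has no spoilers. For the other letters, define
$$\phi_\tau(w)=\tau w,\qquad\phi_{\beta_e}(w)=ew,\qquad\phi_D(w)=\phi_C(w)=w,\qquad\phi_{H_A}(w)=w\backslash A.$$
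Let $\phi_{U_A}(w)$ be $w\backslash A$ with all $\tau$'s deleted. In each case $x_{\phi_a(w)}\in f_a(\{x_w\})$. It suffices to find a fixed point of the composite $\phi_u$.

This composite has the form $\phi_u(w)=z\,\theta(w)$, where $\theta$ is a word morphism. The word $z$ consists of $\tau$'s and of events $e$ such that $\beta_e$ occurs in $u$.

If $u$ has no guard, $z$ is empty and $\lambda$ is a fixed point. Otherwise $u$ contains some $U_A$, and a spoiler for each such $e$. Then $\theta(\tau)=\lambda$ and $\theta(e)\in\{\tau,\lambda\}$. So $\theta(\theta(z))=\lambda$, and $z\,\theta(z)$ is a fixed point. ∎

**Theorem 4.2.** An interface over $\Sigma\subseteq\Sigma_m$ is consistent iff it is sound for $W_m\cap\Sigma^\omega$.

*Proof.* Soundness gives consistency by Lemma 4.1(a). Consistency gives $\langle L\rangle\subseteq\mathrm{Per}(W_m)$ by Lemmas 3.3 and 4.1(b), and Theorem 3.5 applies. ∎

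From now on, completeness and directness refer to this condition. Membership of a word in $\mathrm{Per}(W_m)$ depends only on its set of letters.

## 5 Equational Theories for Hiding

### 5.1 Nested Hiding

**Theorem 5.1.** Let $\Sigma\subseteq\Sigma_m$ contain the techniques of `euttG`, namely $\tau,\beta_0,\dots,\beta_m,D,C,U_\emptyset$. A consistent complete interface over $\Sigma$ exists iff both of the following hold.

1. $\Sigma$ contains no $H_A$ with $A\ne\emptyset$.
2. The sets $A$ with $U_A\in\Sigma$ form a chain $\emptyset=A_1\subsetneq\dots\subsetneq A_d$.

In that case, the least number of parameters of a consistent interface is $2d+2$ if it must be direct, and $d+2$ if it must only be complete. Both numbers are attained by fully complete interfaces.

*Proof.* **Necessity.** If 1 fails, choose $e\in A$ and put $u=\beta_eU_\emptyset$ and $v=\beta_eH_A$. If 2 fails, choose incomparable sets $A,B$, with $e\in B\setminus A$ and $e'\in A\setminus B$. Put $u=\beta_eU_A$ and $v=\beta_{e'}U_B$.

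In either case $u,v\in\mathrm{Per}(W_m)$ and $uv\notin\mathrm{Per}(W_m)$. For a consistent complete interface, Lemma 3.6 gives two words in $\langle L\rangle$ with the same letters as $u$ and $v$ respectively. Their concatenation contradicts Theorem 3.5.

**A parity condition.** Assume 1 and 2, and assign priorities as follows.

| Letter | Priority |
|---|---|
| $D$, $C$, $H_\emptyset$ | $1$ |
| $\tau$ | $2$ |
| $U_{A_i}$ | $2i+1$ |
| $\beta_e$ | $2i+2$, for the greatest $i$ with $e\notin A_i$ |

With $n=d+1$, every priority from $1$ to $2n$ occurs.

On $\Sigma^\omega$, the parity condition coincides with $W_m$. If no $U_{A_i}$ recurs, both say that some guard recurs. If $A_i$ is the largest set whose letter recurs, both say that some $\beta_e$ with $e\notin A_i$ recurs. So the valid periodic words are those whose greatest priority is even, and they are closed under concatenation.

**The direct interface.** Use parameters $g_j,r_j$ for $1\le j\le n$. Acc adds to every $g_j$, and Base reads every $r_j$. A technique of priority $c$ acts on the premise by
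$$(g_j,r_j)\ \longmapsto\ \begin{cases}(\emptyset,\emptyset)&\text{if }c>2j,\\(g_j,\ r_j\cup g_j)&\text{if }c=2j,\\(g_j,r_j)&\text{if }c<2j.\end{cases}$$
This automaton accepts exactly the valid periodic words, so Theorem 3.8 applies.

For the lower bound, fix letters $a_j$ and $b_j$ of priorities $2j-1$ and $2j$. An automaton for this language accepts the $2n$ words $a_jb_j$ and $b_ja_j$. If the accepting runs of two of them shared their middle state, both crossed words would be accepted. But one crossed word always has odd greatest priority. So at least $2n$ states are needed.

**The complete interface.** Use parameters $g,r_1,\dots,r_n$. Acc adds to $g$, and Base reads every $r_j$. A technique of priority $c$ adds $g$ to $r_j$ if $c=2j$. It then empties $g$ and every $r_j$ with $2j<c$.

This automaton accepts the words whose first priority is even and greatest. Its language is contained in the previous one, so it is sound. It is fully complete by Lemma 3.7, applied to the one-state parity automaton.

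For the lower bound, take a consistent complete interface with $|P|$ finite, and put $N=2|P|$. Lemma 3.6, applied to $a_j^Nb_j$, gives a word of $\langle L\rangle$ over $\{a_j,b_j\}$ with $N$ times as many $a_j$'s as $b_j$'s. By the definition of $\langle L\rangle$, this word can be partitioned into subsequences that belong to $L$. Each contains a $b_j$, by soundness.

One of these subsequences, say $w_j$, has $t\ge1$ occurrences of $b_j$ and at least $Nt$ occurrences of $a_j$. It therefore has a block of at least $Nt/(t+1)\ge|P|$ consecutive $a_j$'s. Fix an accepting run on $w_j$. It contains a state $p_j$ that lies on a cycle labelled by a positive power of $a_j$.

If $i<j$, then $p_j$ does not occur in the run on $w_i$. Otherwise, inserting that cycle would give an accepted word with greatest priority $2j-1$. So $p_2,\dots,p_n$ are distinct and avoid the run on $w_1$. The first and last states of that run are also distinct, because $\lambda\notin L$. Hence $|P|\ge n+1$. ∎

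For $d=1$, the direct interface has the same language as `euttG`. Its four parameters are therefore optimal among direct interfaces. Three suffice if the user is willing to unroll and to accumulate immediately before a guard. Without $\mathcal U$, the same argument with $n=1$ gives the two parameters of `gpaco`.

### 5.2 The Need for Several Judgements

When Theorem 5.1 rules out an interface, the user can be asked to declare which guards the current part of the proof relies on. This calls for several judgement forms.

An *interface with modes* has a judgement $\kappa\vdash_qx$ for each mode $q$ in a finite set. Base and Acc keep the mode, and use sets $F_q,I_q\subseteq P$. There is an arbitrary set of step rules $(q,a,q',\delta)$, with $a\in\Sigma\cup\{\lambda\}$ and $\delta\subseteq P\times P$. Such a rule derives $\kappa\vdash_qx$ from $x\in f_a(Y)$ and $\delta(\kappa)\vdash_{q'}Y$, where $\delta$ updates the parameters by unions as before. A goal is proved if it is derivable from $\emptyset$ in some mode.

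**Theorem 5.2.** A consistent complete interface with modes over $\Sigma_m$ needs at least $2^{m-1}$ modes, however many parameters it has. There is one with $2^{m+2}$ modes and finitely many parameters.

*Proof.* We replace $\langle L\rangle$ by the least family of languages $M_q$ with the following property. Suppose a sequence of rules through modes $q_0,\dots,q_n$, with labels $a_1,\dots,a_n$, carries a parameter of $I_{q_0}$ to one of $F_{q_n}$. If $z_i\in M_{q_i}^*$ for each $i$, then $z_0a_1z_1\cdots a_nz_n\in M_{q_0}$. Each $M_q$ is closed under concatenation, by prefixing to $z_0$.

The proof of Lemma 3.3 applies to $u\in M_q$, with freeness taken in mode $q$. The proof of Lemma 3.4 shows that a loop at a node of mode $q$ has its label in $M_q$. This stays true if the walk may *pause* at a node of any mode $q'$ and emit a word of $M_{q'}$, since such a word is absorbed into one of the $z_i$. Graphs are extracted as before, passing through $\lambda$-rules without changing the goal. As in Theorem 4.2, the interface is consistent iff $M_q\subseteq\mathrm{Per}(W_m)$ for all $q$.

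**Lower bound.** For $B\subseteq E\setminus\{0\}$, list $B\cup\{0\}$ as $e_1,\dots,e_r$ with $e_r=0$. Put
$$u_j=\beta_{e_j}\,U_{E\setminus\{e_1,\dots,e_j\}}.$$
Form a graph with one two-vertex path, or *petal*, spelling each $u_j$. Add an edge from the end of every petal to the start of every petal. This graph is valid: if $j$ is the least petal that recurs on a path, then the guard of $e_j$ recurs and its spoilers do not.

Take a derivation of a vertex in the generic system. It is well-founded and finitely branching, hence finite. In its extracted graph, keep only the edges that correspond to edges of the petal graph.

Let $S_1$ be a bottom strongly connected component. Given $S_j$, restrict it to petals $j+1,\dots,r$, and let $S_{j+1}$ be a bottom component of the restriction. By induction, each vertex of $S_j$ has a successor in $S_j$ for every corresponding edge into petals $j,\dots,r$. So the letters in $S_j$ are exactly those of $u_j,\dots,u_r$.

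A cycle in $S_r$ is a closed walk of the derivation. By Lemma 3.4(b), applied to its infinite repetition, it can be rotated into a loop at some node $N_B$. Let $q_B$ be the mode of that node. Then $M_{q_B}$ contains a word $y_B$ whose letters are $\beta_0$ and $U_{E\setminus(B\cup\{0\})}$.

Suppose $q_B=q_{B'}$ with $B\ne B'$. By symmetry, assume $e_j\in B\setminus B'$. Extend the cycle above to a closed walk through all of $S_j$, and pause at $N_B$ to emit $y_{B'}$. After rotation, this is a loop, so its label lies in some $M_q$.

The guard letters in this label are $\beta_{e_j},\dots,\beta_{e_r}$. The index $e_j$ is spoiled by $y_{B'}$. The indices $e_{j+1},\dots,e_r$ and $*$ are spoiled by $u_j$. So the label is not in $\mathrm{Per}(W_m)$, contradicting consistency. The $2^{m-1}$ modes $q_B$ are therefore distinct.

**Upper bound.** The modes are the subsets $K\subseteq J$, and there are parameters $g_K,r_K$ for each. In mode $K$, Acc adds to $g_K$. Base reads every $r_K$. There are two kinds of step rule.

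- A technique $a$ keeps the mode. For every $K$, it empties $g_K$ and $r_K$ if $a$ spoils an index in $K$. Otherwise it keeps them, and adds $g_K$ to $r_K$ if $a$ is a guard of an index in $K$.
- A $\lambda$-rule switches to any mode $K'$. It keeps $g_K$ and $r_K$ for $K\subseteq K'$, and empties the other parameters.

A sequence of rules that starts in mode $K$ and carries $g_K$ to $r_K$ visits only modes containing $K$. By induction, every word of $M_K$ has a guard for some index in $K$ and no spoiler for any index in $K$. So the interface is consistent.

Now take a finite valid proof graph, and give every vertex the mode $\emptyset$. Treat each strongly connected component $S$ that contains a cycle as follows. A closed walk through all of $S$ is valid, so some index $i$ has a guard and no spoiler in $S$. Add $i$ to the mode of every vertex of $S$, and call the resulting mode $K_S$. Remove the guards of $i$, and recursively treat the components of what remains. By induction, $S$ has no spoiler for any index in $K_S$.

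At each vertex, the derivation switches to the vertex's mode and uses Base if possible. Otherwise it accumulates the current goal and applies the technique.

Suppose there is an infinite branch, and let $S$ be the smallest treated set in which it eventually stays. It visits infinitely often some guard $v$ that was removed from $S$. The mode of $v$ is exactly $K_S$. Between two late visits to $v$, all modes contain $K_S$ and no spoiler of $K_S$ occurs. So the goal of $v$ reaches $r_{K_S}$, and Base applies, a contradiction. ∎

## 6 Discussion and Related Work

**Paco, gpaco and the companion.** The rules of Definition 3.2 abstract those of [9, 19]. Those works prove particular rule sets sound. Here the rule set varies, which makes optimality and impossibility results possible. Correnson, Kuhn and Finkbeiner [5] build incremental systems with several judgement forms for Büchi simulations, and our form of Acc is their Invariant rule. We know of no earlier lower bound on the number of parameters or judgement forms of such systems.

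**Internal and visible steps.** The unsoundness of unrestricted rewriting by weak bisimilarity is due to Sangiorgi and Milner [16]. Techniques reserved for visible or active steps are studied in [1, 2, 14]. We recall from Pous [14] a clash between such techniques and CCS contexts, and claim no novelty for the phenomenon behind Section 2.3. Theorems 5.1 and 5.2 determine, for hiding on streams, when it can be repaired without losing proofs and at what cost.

**Cyclic proofs.** Sprenger and Dam [17] unfold cyclic proofs into inductive ones. Leigh and Wehr [11] turn global trace conditions into local ones by annotating sequents with Safra boards, and Grotenhuis and Otten [8] refine this approach. These constructions show that suitable annotations exist. An interface has no annotation other than its stored hypotheses. Theorems 3.8 and 3.9 say when that is enough, and Theorem 5.2 bounds the additional control that is needed for hiding.

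**Games and automata.** The equivalence $2\Leftrightarrow3$ in Theorem 3.8 is taken from Newman and Plummer [12], who also credit an independent characterization by Colcombet and Idir. Our contribution there is the connection with incremental proof rules. Several tools are borrowed:

- The ranks in Lemma 3.7 are parity signatures [7].
- The bound $2n$ is a fooling-set argument [3].
- The modes in the upper bound of Theorem 5.2 follow the decomposition behind Rabin measures [10].
- The petal graphs are in the spirit of memory lower bounds for Muller games [6].

**Limits.** The lower bounds concern rules that update parameters by unions, uniformly in the goals. Theorems 3.9 and 5.2 concern finite proof graphs, and we do not claim their analogues for full completeness. Section 3 applies to any set of goals. The exact condition of Section 4 is established only for streams, and we have not treated interaction trees [18] with general handlers.

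## A Appendix: The Converse in Lemma 3.6

Assume that $L=\langle L\rangle$ is regular and satisfies (†). Given a finite valid proof graph, use Base whenever possible. Otherwise accumulate the current goal and apply its technique. Suppose this produces an infinite branch $v_0v_1\cdots$, spelling $w\in W$.

Let $g$ be a morphism to a finite monoid that refines $h$ and recognizes $L$. Colour each pair $i<j$ by the set
$$\{(g(w[i,t)),\ v_t,\ g(w[t,j)))\mid i\le t<j\}.$$
There are finitely many colours. By Ramsey's theorem, a tail of $w$ splits into blocks $u_0u_1\cdots$ of one colour.

The colour of a block determines its $g$-value, so $u_0\in\mathrm{Per}(W)$. By (†), we can write $u_0=xy$ with $y$ nonempty and $(yx)^n\in L$ for some $n\ge1$.

Since the colours agree, every block factors as $u_r=x_ry_r$ with $g(x_r)=g(x)$ and $g(y_r)=g(y)$, and with the same vertex at the cut. The word $y_0x_1y_1\cdots y_{n-1}x_n$ has the same $g$-value as $(yx)^n$, so it lies in $L$. It joins two occurrences of the same vertex. Base therefore applied at the second occurrence, a contradiction. ∎
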